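# Globally convergent acceleration in factored gradient descent, up to the sharp RIP threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Nesterov's method on the factor $U$ of $X=UU^\top$, with a constant step size and constant momentum, accelerates matrix sensing *globally*. The only addition to the recursion is an inverse-polynomially small random perturbation. There is no restart, preconditioner, negative-curvature step or special initialization. $i)$ A rank-$r$ matrix with condition number $\tau$ is recovered in a number of iterations proportional to $\sqrt\tau$, up to rank and logarithmic factors. This count includes the time spent at saddle points. $ii)$ The guarantee holds for every restricted isometry constant $\delta_{2r}<1/2$, beyond which spurious local minima appear. $iii)$ With $k>r$ columns, it holds up to the corresponding sharp threshold, and the usual $1/\varepsilon$ dependence on the accuracy becomes $1/\sqrt\varepsilon$. $iv)$ Noisy measurements are allowed. The exponents of $\tau$ and $\varepsilon$ cannot be improved by any momentum schedule.

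---

Momentum reduces the cost of minimizing a strongly convex function from the condition number to its square root [1]. In practice the same recursion is applied to non-convex losses and started far from any solution. Existing theory mostly covers neighborhoods of a minimizer, or the search for stationary points with safeguards that erase the momentum [2, 3].

Ajayi et al. [4] proposed factored matrix sensing as a test case. They showed that Nesterov's recursion converges linearly, up to an error proportional to the momentum. Their analysis needs a very accurate initial point, noiseless data, $\tau\le50$ and momentum below $10^{-3}$, and its rate is that of gradient descent. They asked whether the dependence on conditioning can be improved.

We show that it can, along the entire trajectory:

- We prove the square-root rate from an arbitrary initial point, for all RIP constants below the threshold for a benign landscape. The generic saddle-escape bounds give $\tau^4$ without momentum [5] and $\tau^{7/2}$ with safeguarded momentum [2].
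- We show that on this quartic loss Nesterov's method dissipates a modified energy, *however close the momentum is to one*, at a step size independent of the momentum. This is why no safeguard is needed.
- We give a saddle-escape argument in which every tolerance is set by the current error rather than by $\|X^\star\|_2$. This is why the exponent of $\tau$ is $1/2$.

Some questions remain. Our bound has a factor $k\log^5$ that may be an artifact. Some perturbation is necessary for arbitrary starting points, since $U=0$ is stationary, but we do not know whether a random start alone would suffice. We also do not optimize the dependence on the distance to the RIP threshold.

## 1. Setup

We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_2$ for operator norms. Let $X^\star\succeq0$ be an $n\times n$ matrix of rank $r\ge1$. Its eigenvalues are $\sigma_1\ge\sigma_2\ge\cdots$, and $\tau=\sigma_1/\sigma_r$. We observe
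$$y=\mathcal A(X^\star)+w\in\mathbb R^m,$$
where $\mathcal A$ is a linear map on symmetric matrices, with adjoint $\mathcal A^\dagger$, and $w$ is noise.

**Definition 1 (Restricted Isometry Property [6]).** The constant $\delta_s$ is the least $\delta\ge0$ such that $(1-\delta)\|X\|^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|^2$ for all symmetric $X$ of rank at most $s$.

Fix a search rank $k$ with $r\le k\le n$. The factored problem is
$$\min_{U\in\mathbb R^{n\times k}}\ g(U):=\tfrac14\|\mathcal A(UU^\top)-y\|^2-\tfrac14\|w\|^2 .$$
The constant term only simplifies the analysis. We have $\nabla g(U)=G(U)U$, where $G(U)=\mathcal A^\dagger(\mathcal A(UU^\top)-y)$.

Our only assumption on $\mathcal A$ is that, for some margin $\gamma>0$,
$$\delta_{k+r}\le\delta:=\delta_\star-\gamma,\qquad \delta_\star:=\frac1{1+\sqrt{r/k}}. \tag{1}$$
For $k=r$ this says $\delta_{2r}<1/2$. The threshold $\delta_\star$ is due to Zhang [7]. Above it there are instances with spurious local minima [7, 8].

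## 2. Accelerated Procrustes Flow and Main Results

**Preliminaries.** The noise level is $\omega=\sqrt{2k}\,\|\mathcal A^\dagger(w)\|_2$. Given any $U_0$, choose a failure probability $p\in(0,1)$ and positive numbers $L,\varepsilon,\sigma$ with
$$L\ge\sigma_1+\|U_0U_0^\top-X^\star\|,\qquad \omega\le\varepsilon\le L,\qquad \sigma\le\max\{\sigma_k,\ \varepsilon/\sqrt k\}.$$
Here $L$ and $\sigma$ play the roles of the smoothness and strong convexity constants. Note that $\sigma_k=0$ when $k>r$.

**The algorithm.** For constants $c_0,C_0>0$, set
$$\eta=\frac{c_0}L,\quad \mu=1-\sqrt{\eta\sigma},\quad \Lambda=C_0\log\frac{2nL^2}{\varepsilon\sigma p},\quad J=\Big\lceil\frac{k\Lambda^5}{\sqrt{\eta\sigma}}\Big\rceil,\quad \nu=\frac\varepsilon J\sqrt{\frac\eta{nk}} .$$

> **Algorithm 1 (Accelerated Procrustes Flow, perturbed).** Set $Z_0=U_0$. For $i=0,1,2,\dots$:
> $$U_{i+1}=Z_i-\eta\,\mathcal A^\dagger\big(\mathcal A(Z_iZ_i^\top)-y\big)Z_i+\Xi_i,\qquad Z_{i+1}=U_{i+1}+\mu(U_{i+1}-U_i).$$
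> The entries of $\Xi_0,\dots,\Xi_{J-1}$ are independent and uniform on $[-\nu,\nu]$, and $\Xi_i=0$ for $i\ge J$.

Apart from $\Xi_i$, this is the recursion of [4].

**Main theorem.**

**Theorem 1 (Global acceleration).** *Assume (1). There are $c_0,C_0,C>0$, depending only on $\gamma$, such that for every $U_0$ the following hold with probability at least $1-p$.*

*(a) For all $i\ge J$, where $J\le Ck\sqrt{L/\sigma}\,\log^5\frac{2nL^2}{\varepsilon\sigma p}$,*
$$\|U_iU_i^\top-X^\star\|\le C\varepsilon .$$

*(b) If moreover $k=r$, $w=0$ and $\varepsilon\le\sigma_r/C$, then for all $i\ge J$,*
$$\|U_iU_i^\top-X^\star\|\le C\varepsilon\exp\Big(-\frac{i-J}{C\sqrt{L/\sigma}}\Big).$$

For $k=r$ and $w=0$ we may take $U_0=0$, $L=3\|y\|=O(\sqrt r\,\sigma_1)$, $\sigma=\sigma_r$ and $\varepsilon=\sigma_r/C$. This gives the following.

**Corollary 1.** *If $\delta_{2r}\le\frac12-\gamma$ and $w=0$, then with probability at least $1-p$, Algorithm 1 reaches any error $\varepsilon'\le\sigma_r$ within*
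$$O_\gamma\Big(r^{1/4}\sqrt\tau\,\Big(r\log^5\frac{2n\tau}p+\log\frac{\sigma_r}{\varepsilon'}\Big)\Big)$$
*iterations.*

The proof does not track a distance to the solution, because with so little damping the iterates may oscillate widely for a long time. Instead we construct an energy that decreases in proportion to the squared velocity (Lemma 2). It then suffices to rule out long stretches of slow motion. On such a stretch, the matrix $G$ is nearly constant and some iterate is nearly stationary (Lemma 3). That iterate has negative curvature at the scale of the current error (Lemma 4). The perturbation then makes slow motion very unlikely (Lemmas 5 and 6). The details are in Sections 6 and 7.

**Remark 1.** For any $k\ge r$, the choice $\sigma=\varepsilon/\sqrt k$ gives $\widetilde O(k^{5/4}\sqrt{L/\varepsilon})$ iterations, with no dependence on $\tau$.

**Remark 2.** The rate in [4] also involves $\kappa=(1+\delta)/(1-\delta)$. For $k=r$, global convergence under RIP already requires $\kappa\le3$, so $\sqrt{\kappa\tau}$ and $\sqrt\tau$ agree up to a constant. For $k\gg r$, condition (1) allows large $\kappa$. Our constants then depend on $\kappa$ through $\gamma$, and we do not claim a $\sqrt\kappa$ dependence.

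## 3. Related Work

Procrustes Flow is due to Tu et al. [9]. Li and Lin [10] and Zhou, Cao and Gu [11] accelerate modified factored methods near the solution. Xu et al. [12] obtain an accelerated rate for fully observed rectangular factorization, from a large unbalanced start in the column space of the target.

The sharp landscape results are in [7, 8]. Bi, Zhang and Lavaei [13] and Ma et al. [14] deduce global convergence of perturbed gradient descent up to the threshold, without acceleration. Stöger and Zhu [15] prove an $O(\tau^2\log(1/\varepsilon))$ bound for spectrally initialized gradient descent with $O(nr\tau^2)$ Gaussian measurements. The slowdown caused by over-parameterization is analyzed in [16]. Preconditioning removes $\tau$ by changing the geometry [17], whereas our subject is what momentum achieves by itself.

For general non-convex functions, accelerated rates have relied on momentum resets [2, 3] or on a three-sequence scheme with randomized parameters [18]. To our knowledge, Theorem 1 is the first global $\sqrt\tau$ guarantee for a momentum method in matrix sensing.

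We borrow several ideas. Comparing two trajectories that differ along one eigenvector comes from [5], and the dichotomy between energy decrease and localization from [2]. Averaging gradients along a trajectory appears in [3, 18]. Modified energies are a standard tool of geometric integration [19], and Lemma 3 uses a discrete virial identity. Lemma 4 is a scale-free form of Zhang's theorem [7], with the rank-one test direction used in [20].

## 4. Examples

### 4.1 Gaussian measurements

For Gaussian $\mathcal A$, condition (1) with $\gamma=1/4$ holds with high probability once $m\ge Cnk$. If $w\sim N(0,\varsigma^2I)$, then $\omega=O(\varsigma\sqrt{nk})$ with high probability [21]. For $k=O(r)$, Theorem 1 therefore reaches the minimax error $O(\varsigma\sqrt{nr})$ of [21] from $O(nr)$ measurements, whatever the value of $\tau$.

### 4.2 The exponents are tight

**Proposition 1.** *Let $n=k=2$, let $\mathcal A$ be an isometry, and let $w=0$. For $0<s\le1/9$ and $b\in\{0,s\}$, take $X^\star=\operatorname{diag}(1,b)$ and $U_0=\operatorname{diag}(1,3\sqrt s)$. Run the unperturbed recursion with any sequences $\eta_i,\mu_i\in[0,1]$. Then $\|U_iU_i^\top-X^\star\|\ge3s$ for all $i\le1/(12\sqrt s)$. If all $\mu_i=0$, this holds for all $i\le1/(64s)$.*

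*Proof.* The iterates have the form $U_i=\operatorname{diag}(1,u_i)$ and $Z_i=\operatorname{diag}(1,z_i)$. While $z_i\in[2\sqrt s,4\sqrt s]$, the gradient has norm at most $64s^{3/2}$. By induction, $|u_i-u_{i-1}|\le64is^{3/2}$, and $u_i,z_i$ lie within $128i^2s^{3/2}\le\sqrt s$ of $u_0$. Without momentum the displacement is at most $64is^{3/2}\le\sqrt s$. In both cases $u_i^2-b\ge3s$. ∎

Here $L=2$ is admissible, and a constant step size above $1$ makes the solution unstable. With $b=s$, momentum needs $\Omega(\sqrt\tau)$ iterations and gradient descent needs $\Omega(\tau)$. With $b=0$, they need $\Omega(\varepsilon^{-1/2})$ and $\Omega(\varepsilon^{-1})$.

## 5. Conclusion

In matrix sensing, Nesterov's constant-parameter recursion with a small perturbation keeps its square-root advantage from any starting point. This holds for every RIP constant below the threshold for spurious minima, with noise and with over-parameterization.

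## 6. Supporting lemmata

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\gamma$, and $O(\cdot)$ hides absolute constants. None of these depends on $c_0$ or $C_0$. We take $c_0$ sufficiently small and then $C_0$ sufficiently large.

Put $\theta=1-\mu=\sqrt{\eta\sigma}$, so that $1/J\le\theta\le\sqrt{c_0}$. Let $V_0=0$, $V_i=U_i-U_{i-1}$ and $F_i=\nabla g(Z_i)$. Then
$$Z_i=U_i+\mu V_i,\qquad V_{i+1}-V_i=-\theta V_i-\eta F_i+\Xi_i,\qquad \|\Xi_i\|\le\sqrt\eta\,\varepsilon/J. \tag{2}$$
We also use
$$\Delta(U)=UU^\top-X^\star,\qquad B_UD=\tfrac1{\sqrt2}\mathcal A(UD^\top+DU^\top),$$
$$\beta(U)=\max\{0,-\lambda_{\min}(G(U))\},\qquad \ell(U)=-\lambda_{\min}(\nabla^2g(U)),\qquad \lambda(E)=\max\{\sigma_k,E/\sqrt k\}.$$

**Lemma 1.** *Let $a\in\mathbb R^m$ and $U,U'\in\mathbb R^{n\times k}$.*

*(a) $\|\mathcal A^\dagger(a)\|_2\le2\|a\|$, $\ \|\mathcal A^\dagger(a)U\|\le2\|a\|\|U\|_2$, and $\|B_U\|_2\le3\|U\|_2$.*

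*(b) $\|G(U)\|_2\le4\|\Delta(U)\|+\omega$, $\ \|\nabla g(U)\|\le(4\|\Delta(U)\|+\omega)\|U\|_2$, and $g(U)+\omega^2/\gamma\asymp(\|\Delta(U)\|+\omega)^2$.*

*(c) With $D=U-U'$ and $\bar U=(U+U')/2$,*
$$\nabla g(U)-\nabla g(U')=\tfrac12\big(G(U)+G(U')\big)D+B_{\bar U}^*B_{\bar U}D,\qquad B_{\bar U}D=\tfrac1{\sqrt2}\mathcal A(UU^\top-U'U'^\top).$$
*In particular, $\nabla^2g(U)D=G(U)D+B_U^*B_UD$.*

*Proof.* A symmetric $X$ of rank at most $2k$ is a sum of two orthogonal pieces of rank at most $k$, so $\|\mathcal A(X)\|\le2\|X\|$. This and duality give (a) and the first two bounds in (b). For the third, write $g=\frac14\|\mathcal A\Delta\|^2-\frac12\langle\mathcal A^\dagger w,\Delta\rangle$, and use $1-\delta\ge\gamma$ together with
$$\tfrac12|\langle\mathcal A^\dagger w,\Delta\rangle|\le\tfrac\omega2\|\Delta\|\le\tfrac\gamma8\|\Delta\|^2+\tfrac{\omega^2}{2\gamma}.$$
For (c), use $GU-G'U'=\frac12(G+G')D+(G-G')\bar U$ and $UU^\top-U'U'^\top=\bar UD^\top+D\bar U^\top$. ∎

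We measure the state by
$$e_i=\|\Delta(U_i)\|+\|V_i\|/\sqrt\eta,\qquad \hat e_i=e_i+\omega+\varepsilon\mathbf 1_{i<J}.$$

**Lemma 2 (Dissipation).** *For every realization of the perturbations, there is a sequence $\mathcal L_i$ such that for all $i\ge0$,*
$$e_i^2\lesssim\mathcal L_i\lesssim\hat e_i^2\lesssim L^2,\qquad \mathcal L_i-\mathcal L_{i+1}\gtrsim\frac\theta\eta\|V_i\|^2 .$$
*Moreover, $\eta\|\nabla^2g(Z_i)\|_2\le\frac12$ and $\|\Delta(Z_i)-\Delta(U_i)\|\le\|V_i\|/\sqrt\eta$.*

*Proof.* Let $b_{-1}=b_2=-\frac1{12}$ and $b_0=b_1=\frac7{12}$. Define the modified energy
$$\mathcal E_t=\frac{\|V_t\|^2}{2\eta}+\sum_{j=-1}^2b_j\,g(U_t+jV_t).$$
The weights satisfy $\sum b_j=1$ and $\sum(j+1)b_j=\frac32$. They are chosen so that
$$\sum_jb_j\big(q(j+1)-q(j)\big)=\tfrac1{12}\big(q(-1)-8q(0)+8q(2)-q(3)\big)=q'(1) \tag{3}$$
for every polynomial $q$ of degree at most four.

We will choose an absolute constant $M\in4\mathbb N$ and then $K=K(\gamma)\ge3$. The constant $c_0$ is small in terms of both, and $C_K$ denotes constants depending on $K$. In Steps 1–3, fix an index $i$ with $\hat e_i\le KL$.

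*Step 1: a priori bounds.* Suppose $\hat e_t\le2KL$. Then $\|U_t\|_2^2\le3KL$. On the Frobenius ball of radius $\sqrt L$ about $U_t$, the map $\Delta$ is $C_K\sqrt L$-Lipschitz, and $\|\nabla^2g\|_2\le L':=C_KL$ by Lemma 1. We require $\eta L'\le M^{-3}$. Since $\|V_t\|\le2K\sqrt{c_0L}$, the last two claims of the lemma hold at $t$.

Also $\|F_t\|\le C_K\sqrt L\,\hat e_t$, so (2) gives $\hat e_{t+1}\le(1+C_K\sqrt{c_0})\hat e_t$. Hence $\hat e_t\le2\hat e_i$ for $i\le t\le i+M$, and all points used below lie in the ball about $U_i$. For these $t$, Taylor's formula gives
$$\Big|\mathcal E_t-g(U_t)-\frac{\|V_t\|^2}{2\eta}\Big|\le C_K\sqrt{c_0}\,(e_t+\omega)^2 .$$
By Lemma 1(b), with constants independent of $K$,
$$\mathcal E_t+\omega^2/\gamma\asymp(e_t+\omega)^2\qquad(i\le t\le i+M). \tag{4}$$

*Step 2: one iteration.* For $i\le t<i+M$, put
$$W_t=V_{t+1}-V_t,\qquad \Theta_t=\max_{s\in\{1,2,3\}}\|\nabla g(U_t+sV_t)-F_t\|,$$
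and drop the index $t$. We have $U_{t+1}+jV_{t+1}=U+(j+1)(V+W)$. Apply (3) to $q(s)=g(U+sV)$ and expand in $W$:
$$\mathcal E_{t+1}-\mathcal E_t=\frac{\langle V,W\rangle}\eta+\frac{\|W\|^2}{2\eta}+\langle\nabla g(U+V),V\rangle+\tfrac32\langle F,W\rangle+O\big(\Theta\|W\|+L'\|W\|^2\big).$$
Now $\|\nabla g(U+V)-F\|\le L'\theta\|V\|$ and $\eta F=-W-\theta V+\Xi$. Therefore
$$\begin{aligned}\eta(\mathcal E_{t+1}-\mathcal E_t)={}&-\theta\|V\|^2-\|W\|^2+\langle\Xi,V\rangle+\tfrac32\langle\Xi-\theta V,W\rangle\\&+O\big(\eta\Theta\|W\|+\eta L'(\theta\|V\|^2+\|W\|^2)\big).\end{aligned}$$
Since $\theta$ and $\eta L'$ are small, Young's inequality gives
$$\eta(\mathcal E_{t+1}-\mathcal E_t)\le-\tfrac\theta2\|V_t\|^2-\tfrac12\|W_t\|^2+O\big(\eta^2\Theta_t^2+\|\Xi_t\|^2/\theta\big). \tag{5}$$

*Step 3: $M$ iterations.* Let
$$\alpha=\max_{i\le t<i+M}\big(\|W_t\|+\theta\|V_t\|+\|\Xi_t\|\big),\qquad \psi(s)=\eta\nabla g(U_i+sV_i).$$
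The function $\psi$ is a polynomial of degree at most three. Let $t=i+a$ with $0\le a<M$, and let $s\in\{1,2,3\}$. Then $U_t+sV_t$ is within $O(M^2\alpha)$ of $U_i+(a+s)V_i$, and $Z_t$ is within $O(M^2\alpha)$ of $U_i+(a+1)V_i$. As $\eta L'\le M^{-3}$,
$$\eta\nabla g(U_t+sV_t)=\psi(a+s)+O(\alpha/M),\qquad \eta F_t=\psi(a+1)+O(\alpha/M).$$
By (2), $\eta\|F_t\|\le\alpha$, so $\|\psi\|=O(\alpha)$ at $M/4$, $M/2$, $3M/4$ and $M$. Lagrange interpolation at these four nodes gives $\|\psi'\|=O(\alpha/M)$ on $[0,2M]$. Thus $\eta\Theta_t=O(\alpha/M)$, and
$$\sum_t\eta^2\Theta_t^2=O(\alpha^2/M)=O(1/M)\sum_t\big(\|W_t\|^2+\theta^2\|V_t\|^2+\|\Xi_t\|^2\big).$$
For a large absolute $M$, this is absorbed when (5) is summed over the block. Using the bound on $\Xi_t$ and $J\theta\ge\Lambda^5$, we get
$$\mathcal E_{i+M}-\mathcal E_i\le-\frac\theta{4\eta}\|V_i\|^2+\frac{M\varepsilon^2}J\mathbf 1_{i<J}. \tag{6}$$

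*Step 4: induction.* Define
$$\mathcal L_i=\frac1M\sum_{t=i}^{i+M-1}\mathcal E_t+\frac{\omega^2}\gamma+\varepsilon^2\Big(1-\frac iJ\Big)_+ .$$
If $\hat e_i\le KL$, then (6) gives $\mathcal L_i-\mathcal L_{i+1}\ge\theta\|V_i\|^2/(4M\eta)$. Also (4) gives $e_i^2\lesssim\mathcal L_i\lesssim\hat e_i^2$ and $e_{i+1}^2\lesssim\mathcal L_{i+1}$.

Initially $\hat e_0\le3L$. If $\hat e_t\le KL$ for all $t\le i$, then $e_{i+1}^2\lesssim\mathcal L_{i+1}\le\mathcal L_0\lesssim L^2$. So $\hat e_{i+1}\le C'L$, with $C'$ independent of $K$. Taking $K=\max\{3,C'\}$ closes the induction. ∎

A direct Lipschitz bound on $G$ would cost a factor $\sqrt{\sigma_1}$. The next lemma avoids this by using the dynamics.

**Lemma 3 (Slow motion).** *Let $\sigma\le\lambda\le1/\eta$, $\ \Lambda'\ge1$, $\ T=\lceil\Lambda'/\sqrt{\eta\lambda}\rceil$ and $0<u\le\lambda/\Lambda'$. Suppose that on a window $I$ of $4T+1$ consecutive indices,*
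$$\sum_{i\in I}\|V_i\|^2\le\eta Tu^2,\qquad \|\Xi_i\|\le\sqrt\eta\,u/T,\qquad \|G(Z_i)\|_2\le\bar E .$$
*Then some $j$ with $j,j+T\in I$ satisfies:*

*(i) $\|V_j\|\lesssim\sqrt\eta\,u$ and $\sum_{i=j}^{j+T-1}\|Z_{i+1}-Z_i\|\lesssim\Lambda'u/\sqrt\lambda$;*

*(ii) $\frac1T\sum_{i=j}^{j+T}\|G(Z_i)-G(Z_j)\|_2\lesssim\Lambda'u\sqrt{1+\beta(Z_j)/\lambda}$;*

*(iii) $\|\nabla g(Z_j)(Z_j^\top Z_j+\lambda I)^{-1/2}\|\lesssim\Lambda'u\,(1+\bar E/\lambda)$.*

*Proof.* Relabel $I=\{0,\dots,4T\}$ and write $G_i=G(Z_i)$. By Cauchy–Schwarz, $\sum\|V_i\|\lesssim T\sqrt\eta\,u$. Since $\|Z_i-Z_{i-1}\|\le2\|V_i\|+\|V_{i-1}\|$, the length $\rho$ of the path $Z_0,\dots,Z_{4T}$ satisfies
$$\rho\lesssim T\sqrt\eta\,u\lesssim\Lambda'u/\sqrt\lambda\le\sqrt\lambda .$$

Let $\phi_i=\min\{i/T,\,1,\,4-i/T\}$. These weights sum to $3T$, and we write $\operatorname{Av}$ for the corresponding weighted average. Note that $\theta T\le2\Lambda'$. For any sequence $D_i$, summation by parts in (2) gives
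$$\eta\Big|\sum_i\phi_i\langle F_i,D_i\rangle\Big|\lesssim\sum_{i=1}^{4T}\|V_i\|\|D_i-D_{i-1}\|+\Lambda'\sqrt\eta\,u\,\max_i\|D_i\| .$$
Apply this first to constant sequences, and then to $D_i=Z_i-\bar Z$ with $\bar Z=\operatorname{Av}Z_i$. In the second case $\operatorname{Av}D_i=0$. We obtain
$$\|\operatorname{Av}F_i\|\lesssim\sqrt\lambda\,u,\qquad \operatorname{Av}\langle F_i-\nabla g(\bar Z),Z_i-\bar Z\rangle\lesssim\Lambda'u^2. \tag{7}$$

Put $d_i=\|\mathcal A(Z_iZ_i^\top-\bar Z\bar Z^\top)\|$ and $\bar\beta=\beta(\bar Z)$. By Lemma 1(a), $\|G_i-G(\bar Z)\|_2\le2d_i$. By Lemma 1(c),
$$\langle F_i-\nabla g(\bar Z),Z_i-\bar Z\rangle\ge\tfrac12d_i^2-(\bar\beta+d_i)\rho^2\ge\tfrac14d_i^2-\bar\beta\rho^2-\rho^4 .$$
With (7), this gives $\operatorname{Av}d_i^2\lesssim d^2$, where
$$d:=\Lambda'u\sqrt{1+\bar\beta/\lambda}\le\sqrt{\lambda(\lambda+\bar\beta)}.$$

By Markov's inequality, some $j\in[T,2T]$ has both $d_j\lesssim d$ and $\|V_j\|\lesssim\sqrt\eta\,u$. This proves (i). From $\bar\beta\le\beta(Z_j)+2d_j$ and the last display we get $\lambda+\bar\beta\lesssim\lambda+\beta(Z_j)$. Then (ii) follows, because $\|G_i-G_j\|_2\le2(d_i+d_j)$ and $\phi_i=1$ on $[j,j+T]$.

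For (iii), let $R=(Z_j^\top Z_j+\lambda I)^{-1/2}$, so that $\|R\|_2\le\lambda^{-1/2}$ and $\|Z_jR\|_2\le1$. Average the identity
$$F_j=F_i+(G_j-G_i)Z_j+G_i(Z_j-Z_i)$$
over $i$. By (7) and Lemma 1(a), $\|F_jR\|\lesssim u+d+\bar E\rho/\sqrt\lambda$. Since $\beta(Z_j)\le\bar E$, this proves (iii). ∎

**Lemma 4 (Curvature at the scale of the error).** *There is $c=c(\gamma)>0$ with the following property. Let $e=\|\Delta(U)\|>0$ and $\lambda=\lambda(e)$. If*
$$\omega\le ce\qquad\text{and}\qquad\|\nabla g(U)(U^\top U+\lambda I)^{-1/2}\|\le ce,$$
*then $\ell(U)\gtrsim\lambda+\beta(U)$.*

*Proof.* Write $X=UU^\top$ and omit the argument $U$. Let $X'$ be obtained from $X$ by deleting the eigenvalues below $c\lambda$, and let $P$ project onto the range of $X'$. The gradient hypothesis gives $\|GP\|\le\sqrt{2c}\,e$.

We also have $\|X-X'\|\le2ce$. This is clear if $\lambda=e/\sqrt k$. If $\lambda=\sigma_k$, each deleted eigenvalue $x_j$, $j\le k$, satisfies $x_j\le2c(\sigma_j-x_j)$, and the Hoffman–Wielandt inequality applies.

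Let $\Pi$ project onto the sum of the ranges of $X$ and $X^\star$. The RIP holds on the whole linear space of symmetric matrices supported on this subspace, so $\|\Pi G\Pi-\Delta\|\le\delta e+\omega$. Put
$$Q=\Pi-P,\qquad Y=-QGQ,\qquad R=X^\star-X',\qquad \delta'=\delta+\gamma/2 .$$
Then $\|Y-R\|\le(\delta+3c+2\sqrt{2c})e$ and $\|R\|\ge(1-2c)e$. For small $c$,
$$\|Y-R\|\le\delta'\|R\| . \tag{8}$$

Let $b=\lambda_{\max}(Y)$. By (8),
$$(1-\delta')\|R\|^2\le\langle Y,R\rangle=\langle Y,QX^\star Q\rangle\le b\operatorname{Tr}(QX^\star Q).$$
Since $X^\star Q=RQ$, we have both $\operatorname{Tr}(QX^\star Q)\le\sqrt r\|R\|$ and $\sigma_r\operatorname{Tr}(QX^\star Q)\le\|X^\star Q\|^2\le\|R\|^2$. Hence
$$\beta\ge b\ge\gamma\lambda/4. \tag{9}$$

Let $x$ be the least eigenvalue of $U^\top U$, with unit eigenvector $z$. For a unit vector $v\in\mathbb R^n$, testing the Hessian on $vz^\top$ gives
$$\ell\ge-v^\top Gv-(1+\delta)\big(x+\langle v,Uz\rangle^2\big). \tag{10}$$
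In particular $\ell\ge\beta-4x$. If $x<c\lambda$, the lemma follows from (9).

Assume now that $x\ge c\lambda$, so that $X'=X$ has rank $k$. Put $\widetilde Y=Y/(1-\delta'^2)$. Completing the square in (8) gives
$$\|X^\star-(X+\widetilde Y)\|^2\le\delta'^2\|\widetilde Y\|^2 .$$
The matrices $X$ and $\widetilde Y$ have orthogonal ranges, and the $r$ largest eigenvalues of their sum are positive. Suppose $q$ of these come from $\widetilde Y$, with sum of squares $\Sigma$. Since $X^\star\succeq0$ has rank $r$, Hoffman–Wielandt gives
$$(k-r+q)x^2+\|\widetilde Y\|^2-\Sigma\le\delta'^2\|\widetilde Y\|^2 .$$
As $\widetilde Y\ne0$, we must have $q\ge1$. As $\Sigma\le\|\widetilde Y\|^2$, we get
$$(k-r+q)x^2\le\delta'^2\Sigma\le q\,\delta'^2b^2/(1-\delta'^2)^2 .$$
Now $(k-r+q)/q\ge k/r$ and $\sqrt{k/r}=\delta_\star/(1-\delta_\star)$. Therefore
$$b\ge\frac{(1+\delta')(1-\delta')}{\delta'}\cdot\frac{\delta_\star}{1-\delta_\star}\,x\ge\frac{\delta_\star}{\delta'}(1+\delta)x .$$
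In (10), take $v$ to be a top eigenvector of $Y$, which is orthogonal to the range of $U$. This gives $\ell\ge(1-\delta'/\delta_\star)b\ge\gamma b/2$. So $\ell\gtrsim\lambda$ by (9), and $\beta\le\ell+4x\le\ell+4b\lesssim\ell$. ∎

We next bound the response of Nesterov's recursion on a quadratic with curvature $h$. Define polynomials in $h$ by $\varphi_0=\Phi_0=\Psi_0=0$, $\varphi_1=1$, and, for $t\ge1$,
$$\Phi_t=(1+\mu)\varphi_t-\mu\varphi_{t-1},\qquad \varphi_{t+1}=(1-\eta h)\Phi_t,\qquad \Psi_t=\eta\sum_{s=1}^t\Phi_s .$$

**Lemma 5.** *Let $0<\ell\le1/(2\eta)$ and $\theta\lesssim\sqrt{\eta\ell}$. There is $a\in(1,3]$ with $a-1\asymp\sqrt{\eta\ell}$ such that, for all $h\in[-\ell,1/(2\eta)]$ and $t\ge1$,*
$$\sqrt{\eta(h+2\ell)}\,|\Phi_t|+|\Phi_t-\Phi_{t-1}|+(h+2\ell)|\Psi_t|\lesssim a^t .$$
*If $t\sqrt{\eta\ell}\ge1$, then $\sqrt{\eta\ell}\,\Phi_t(-\ell)\gtrsim a^t$.*

*Proof.* The characteristic polynomial of $\varphi_t$ is
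$$\chi_h(z)=(z-1)(z-\mu)+\eta h\big((1+\mu)z-\mu\big).$$
Its roots have sum $(1-\eta h)(1+\mu)\in(0,3]$ and product $(1-\eta h)\mu>0$. So they are positive, or complex conjugate with positive real part.

For $h=-\ell$ the roots satisfy $0<a'<1<a\le3$. We have $(a-1)(a-1+\theta)\asymp\eta\ell$ and $(a-1)(1-a')=\eta\ell$. Hence $a-1\asymp1-a'\asymp\sqrt{\eta\ell}$. The lower bound follows from
$$\Phi_t(-\ell)=\frac{a^{t+1}-a'^{\,t+1}}{(1+\eta\ell)(a-a')}.$$

For general $h$, order the roots so that $|z_2|\le|z_1|$. Then $|z_2|\le1$ and $|z_1|\le a$. For $h<0$ this follows from $\chi_h(1)<0\le\chi_h(a)$. For $h\ge0$ it follows because the product is at most $1$ and $\chi_h>0$ on $(1,\infty)$.

The formula $\varphi_t=\sum_{s=0}^{t-1}z_1^{t-1-s}z_2^s$ gives
$$(a-|z_2|)|\varphi_t|\le a^t,\qquad |z_1-z_2||\varphi_t|\le2a^t .$$
The location of the roots implies $\big||z_2|-z_2\big|\le|z_1-z_2|$, so $|a-z_2||\varphi_t|\le3a^t$. Furthermore, $|a-z_2|\ge a-1$ and $|a-z_2|^2\ge\chi_h(a)\ge\eta(h+\ell)$. Thus
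$$\sqrt{\eta(h+2\ell)}\,|\varphi_t|\lesssim a^t .$$
Also $\varphi_{t+1}-\varphi_t=z_1^t+(z_2-1)\varphi_t$ and $|1-z_2|\le|a-z_2|$, so $|\varphi_{t+1}-\varphi_t|\le4a^t$. Since $\Phi_t=\varphi_{t+1}/(1-\eta h)$ for $t\ge1$ and $\Phi_1\le2$, the two bounds on $\Phi$ follow.

Summing the first of them gives $\ell|\Psi_t|\lesssim a^t$. Summing the recurrence gives $h\Psi_t=1-(\varphi_{t+1}-\varphi_t)-\theta\varphi_t$, so $|h\Psi_t|\lesssim a^t$. ∎

**Lemma 6 (Escape).** *For each $c_1=c_1(\gamma)>0$ there are $c_2,c'>0$, depending only on $\gamma$, with the following property. Fix $j<J$ and $\lambda\in[\sigma,1/\eta]$. Let $T=\lceil\Lambda/\sqrt{\eta\lambda}\rceil$ and $\ell=\ell(Z_j)$. Let $\mathcal B(j,\lambda)$ be the event that*
$$\ell\ge c_1\big(\lambda+\beta(Z_j)\big),\qquad \eta\|\nabla^2g(Z_j)\|_2\le\tfrac12,$$
$$\sum_{i=j}^{j+T-1}\|Z_{i+1}-Z_i\|\le\rho:=\frac{c_2\sqrt\lambda}\Lambda,\qquad \frac1T\sum_{i=j}^{j+T}\|G(Z_i)-G(Z_j)\|_2\le\frac{c_2\sqrt{\lambda\ell}}\Lambda .$$
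*Then $\Pr[\mathcal B(j,\lambda)]\lesssim\sqrt{nk\lambda}\;e^{-c'\Lambda}/\nu$.*

*Proof.* Condition on all perturbations except $\Xi_j$. This fixes $Z_j$, the operators $H=\nabla^2g(Z_j)$ and $B=B_{Z_j}$, and a unit eigenvector $\mathsf v$ of $H$ with eigenvalue $-\ell$. Suppose two values of $\Xi_j$ that differ by $\zeta\mathsf v$ both lead to the event. Call the two trajectories $Z$ and $Z'$, and put $D_t=Z_{j+t}-Z'_{j+t}$. We will show that $|\zeta|$ is tiny.

Let $S=(H+2\ell I)^{1/2}\succeq\sqrt\ell\,I$. By Lemma 1(c), $B^*B\preceq H+\beta(Z_j)I$. Since $\beta(Z_j)\lesssim\ell$,
$$\|BS^{-1}\|_2\lesssim1. \tag{11}$$
Define
$$\Gamma_t=\tfrac12\big(G(Z_{j+t})+G(Z'_{j+t})\big)-G(Z_j),\qquad C_t=B_{(Z_{j+t}+Z'_{j+t})/2-Z_j}.$$
The definition of the event and Lemma 1(a) give
$$\|C_t\|_2\le3\rho,\qquad \sum_{t=1}^T\|C_t-C_{t-1}\|_2\le3\rho,\qquad \sum_{t=1}^T\|\Gamma_t\|_2\le2c_2\sqrt{\ell/\eta}. \tag{12}$$

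By Lemma 1(c), the two gradients at time $j+t$ differ by exactly $HD_t+f_t+B^*q_t$, where
$$f_t=\Gamma_tD_t+C_t^*(B+C_t)D_t,\qquad q_t=C_tD_t .$$
Solve the linear recursion, and sum by parts in the terms containing $q$, using $q_0=0$. This gives $D_t=\zeta\Phi_t(-\ell)\mathsf v+\widetilde D_t$, with
$$\widetilde D_t=-\sum_{s=1}^{t-1}\Big(\eta\,\Phi_{t-s}(H)f_s+\Psi_{t-s}(H)B^*(q_s-q_{s-1})\Big).$$
The summation by parts prevents the large eigenvalues of $H$ from entering the next estimate.

Let $N_t=\|SD_t\|+\|D_t-D_{t-1}\|/\sqrt\eta$, and define $\widetilde N_t$ from $\widetilde D_t$ in the same way. Lemma 5 applies because $\theta\le\sqrt{\eta\lambda}\lesssim\sqrt{\eta\ell}$. It shows that the operators
$$\sqrt\eta\,S\Phi_t(H),\qquad \Phi_t(H)-\Phi_{t-1}(H),\qquad S\Psi_t(H)S$$
have norm $\lesssim a^t$. Using (11) and $\Psi_t-\Psi_{t-1}=\eta\Phi_t$, we obtain
$$N_t\lesssim\frac{a^t|\zeta|}{\sqrt\eta}+\widetilde N_t,\qquad \widetilde N_t\lesssim\sum_{s=1}^{t-1}a^{t-s}\big(\sqrt\eta\|f_s\|+\|q_s-q_{s-1}\|\big).$$
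By (11), (12) and $\rho\lesssim\sqrt\ell$, the last bracket is $\lesssim\kappa_sN_s$, where
$$\kappa_s=\sqrt{\eta/\ell}\,\|\Gamma_s\|_2+\sqrt\eta\,\rho+\|C_s-C_{s-1}\|_2/\sqrt\ell .$$
By (12) and $T\sqrt\eta\le2\Lambda/\sqrt\lambda$, we have $\sum_{s\le T}\kappa_s\lesssim c_2$. Hence
$$\max_{t\le T}a^{-t}\widetilde N_t\lesssim c_2\Big(\frac{|\zeta|}{\sqrt\eta}+\max_{t\le T}a^{-t}\widetilde N_t\Big).$$
For small $c_2$, this yields $\widetilde N_T\lesssim c_2a^T|\zeta|/\sqrt\eta$.

Since $T\sqrt{\eta\ell}\gtrsim\Lambda$, the lower bound of Lemma 5 applies, and $a^T\ge e^{c'\Lambda}$. Decreasing $c_2$ if necessary,
$$\sqrt\ell\,\|D_T\|\ge|\langle SD_T,\mathsf v\rangle|\ge\sqrt\ell\,\Phi_T(-\ell)|\zeta|-\widetilde N_T\gtrsim a^T|\zeta|/\sqrt\eta .$$
But $\|D_T\|\le2\rho$ and $\eta\ell\le\frac12$. So $|\zeta|\lesssim\sqrt\lambda\,e^{-c'\Lambda}$.

Thus each line parallel to $\mathsf v$ meets the set of bad values of $\Xi_j$ in a set of length $\lesssim\sqrt\lambda\,e^{-c'\Lambda}$. The projection of $[-\nu,\nu]^{nk}$ onto $\mathsf v^\perp$ has volume $(2\nu)^{nk-1}\sum_{a,b}|\mathsf v_{ab}|\le(2\nu)^{nk-1}\sqrt{nk}$. Fubini's theorem completes the proof. ∎

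## 7. Detailed proof of Theorem 1

**Part (a).** Let $C_1=C_1(\gamma)$ be large. For each level $E=2^qC_1\varepsilon$, $q=0,1,\dots$, put
$$I_E=\{i<J:\ E^2<\mathcal L_i\le4E^2\}.$$
By Lemma 2, $I_E$ is an interval on which $e_i\asymp E$, and it is empty unless $E\lesssim L$. So the number of levels to consider is $N\lesssim\log(2L/\varepsilon)\le\Lambda/C_0$. Each of them has $\sigma\le\lambda(E)\lesssim L$, and hence $\eta\lambda(E)\le1$.

Fix a level. For a small $c_3=c_3(\gamma)$, set
$$\lambda=\lambda(E),\qquad T=\Big\lceil\frac\Lambda{\sqrt{\eta\lambda}}\Big\rceil,\qquad u=\frac{c_3E}{\sqrt k\,\Lambda^2}\le\frac{c_3\min\{E,\lambda\}}{\Lambda^2}.$$
Call a window of $4T+1$ consecutive indices in $I_E$ *slow* if $\sum\|V_i\|^2\le\eta Tu^2$ on it.

*A slow window forces an event of Lemma 6.* We have $T\le2\Lambda/\theta$, so $J\ge k\Lambda^4T/2$ and $\|\Xi_i\|\le\sqrt\eta\,u/T$. Lemmas 1 and 2 give $\|G(Z_i)\|_2\lesssim E$ on $I_E$. Hence Lemma 3 applies to a slow window with $\Lambda'=\Lambda$, and it provides an index $j$.

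By Lemma 3(i), $\|V_j\|/\sqrt\eta\lesssim c_3E$. Together with $e_j\asymp E$ and the last claim of Lemma 2, this gives $e:=\|\Delta(Z_j)\|\asymp E$. Consequently $\lambda(e)\asymp\lambda$. By Lemma 3(iii),
$$\|\nabla g(Z_j)(Z_j^\top Z_j+\lambda(e)I)^{-1/2}\|\lesssim c_3e .$$
Also $\omega\le\varepsilon\lesssim e/C_1$. So Lemma 4 gives $\ell(Z_j)\ge c_1(\lambda+\beta(Z_j))$, where $c_1=c_1(\gamma)$ does not depend on $c_3$.

Let $c_2$ be the constant that Lemma 6 assigns to $c_1$. By Lemma 3(i) and (ii), the path length is $\lesssim c_3\sqrt\lambda/\Lambda$ and the average variation of $G$ is $\lesssim c_3\sqrt{\lambda\,\ell(Z_j)}/\Lambda$. For $c_3$ small enough, $\mathcal B(j,\lambda(E))$ therefore occurs.

*These events are unlikely.* Take a union bound over $j<J$ and the $N$ levels. By Lemma 6, the probability that any slow window exists is
$$\lesssim JN\,\frac{\sqrt{nkL}}\nu\,e^{-c'\Lambda}\lesssim c_0^{-3/2}\,n^4\Lambda^{11}\,\frac{L^2}{\varepsilon\sigma}\,e^{-c'\Lambda}.$$
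For $C_0$ large, this probability is at most $p$.

*Counting iterations.* Suppose there is no slow window. By Lemma 2, each window in $I_E$ lowers $\mathcal L$ by $\gtrsim\theta Tu^2$. The total decrease over $I_E$ is at most $4E^2$. Splitting $I_E$ into disjoint windows gives
$$|I_E|\lesssim T+\frac{E^2}{\theta u^2}\lesssim\frac{k\Lambda^4}\theta .$$
Hence $\sum_E|I_E|\lesssim k\Lambda^5/(C_0\theta)$, so this sum is less than $J$ for $C_0$ large. Some $i<J$ therefore has $\mathcal L_i\le C_1^2\varepsilon^2$. Since $\mathcal L$ is non-increasing, $\|\Delta(U_i)\|\le e_i\lesssim\varepsilon$ for every $i\ge J$.

**Part (b).** We work on the same event. For $i\ge J$ we have $\Xi_i=0$ and $\hat e_i=e_i$, so $\mathcal L_i\asymp e_i^2$. For $0<E\le C_1\varepsilon$, consider the interval
$$I'_E=\{i\ge J:\ E^2<\mathcal L_i\le4E^2\}.$$
Take $\lambda=\sigma_r$, $\Lambda'=1$, $T=\lceil1/\sqrt{\eta\sigma_r}\rceil$ and $u=c_3E$. Since $\varepsilon\le\sigma_r/C$, we have $\sigma\le\lambda$ and $E\le\lambda$.

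Suppose a window in $I'_E$ were slow for these parameters. As in part (a), Lemmas 3 and 4 would give an index $j$ with $\ell(Z_j)\gtrsim\sigma_r$. However, Lemma 1 gives
$$\ell(Z_j)\le\|G(Z_j)\|_2\lesssim E\lesssim\sigma_r/C,$$
which is a contradiction for $C$ large.

So no window is slow, and
$$|I'_E|\lesssim T+\frac{E^2}{\theta u^2}\lesssim\frac1\theta .$$
After iteration $J$, the sequence $\mathcal L_i$ therefore shrinks by a factor of four every $\lesssim1/\theta$ iterations. Since $\|\Delta(U_i)\|^2\lesssim\mathcal L_i$, $\ \mathcal L_J\lesssim\varepsilon^2$ and $\theta=\sqrt{c_0\sigma/L}$, part (b) follows. ∎
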